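# Dynamical Mean Field Theory in Operator Norm: Hessian Spectra of First-Order Algorithms Through a Macroscopic Cavity Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamical Mean Field Theory (DMFT) gives the limits of coordinate averages along a first-order algorithm run on a random matrix. Whether the algorithm is near a minimum or a saddle is decided by single eigenvalues of a Hessian, which such averages do not detect. We prove that DMFT determines these eigenvalues too. The DMFT equations define a bounded self-adjoint operator. We show that it governs the spectrum and the outlier eigenvectors of every symmetric polynomial in the data matrix and in bounded diagonal functions of the iterates, uniformly over a ball of radius of order $\sqrt N$ around the trajectory. The matrix entries are i.i.d. with an arbitrary standardized law, subject to a tail condition that is necessary. It follows that spectral transitions along gradient descent are universal, and that DMFT holds uniformly over all times for non-convex problems in which it converges to a stable point. The proof is a cavity argument that removes a positive fraction of the coordinates at once.

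**Keywords:** Dynamical Mean Field Theory, Cavity Method, Strong Convergence, Universality.

## 1 Introduction

DMFT describes an algorithm acting on a large random matrix by a low-dimensional effective process, whose law is the limit of the empirical measure of the iterates. Several questions about the dynamics lie outside this description. Is the point being approached a local minimum? Has a direction of negative curvature appeared, and does it correlate with the signal? Do the equations remain valid if time is sent to infinity before the dimension? These questions concern extreme eigenvalues of a matrix that depends on the data both directly and through the iterates. In the physics literature, the separation of one such eigenvalue from the bulk is used to predict when gradient descent succeeds [SBC+20].

Averages are well understood. Their limits are known to be universal in the law of the entries [BLM15, CL21, Han24, GJKP26, DK26], and Dandi, Gamarnik, Pernice and Zdeborová [DGPZ26] recently obtained them by a rigorous dynamical cavity method. Limiting eigenvalue densities are also averages, and are treated in [Yan20, GY22]. For single eigenvalues, existing results fall into two groups.

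- *Weights independent of the matrix.* Absence of spurious outliers was proved in [BS98, HT05, Mal12, And13, BC17], in several cases for non-Gaussian entries.
- *Weights that depend on a Gaussian matrix.* Outliers were located for spectral estimators in [LL20, MM19], and for the Hessian along gradient descent in [MW26]. Celentano [Cel24] proved convexity on a macroscopic ball around the iterates of Approximate Message Passing.

The second group uses the fact that a Gaussian matrix, conditioned on a trajectory, is a fresh matrix plus a term of finite rank. This fails for other laws.

This paper treats dependent weights and non-Gaussian entries together, for all General First Order Methods and all polynomials. To our knowledge, even the convergence of the smallest Hessian eigenvalue after several gradient steps was not known for $\pm1$ data. As in [DGPZ26], we split each field into a Gaussian cavity part and a reaction term. Their proof removes one entry at a time and bounds derivatives. We remove a small positive fraction of the rows and columns, which gives estimates strong enough to hold simultaneously for every candidate eigenvector.

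### 1.1 Hessian of Gradient Descent Example

Let $X\in\mathbb R^{N\times d}$ be the data, $\boldsymbol\theta$ a signal, $\mathbf b^*=X\boldsymbol\theta$, and $\mathbf w$ a noise vector. Absorbing the labels into the loss, consider
$$\mathcal R(\mathbf v)=\sum_{i=1}^N\ell\big((X\mathbf v)_i;b_i^*,w_i\big)+\sum_{j=1}^d\ell_0(v_j),\qquad \mathbf v^t=\mathbf v^{t-1}-\eta\nabla\mathcal R(\mathbf v^{t-1}).\tag{1}$$
Primes denote derivatives in the first variable. We assume that $\ell'$ is Lipschitz in all its variables and that $\ell'',\ell_0''$ are bounded and continuous. Convexity is not assumed. The Hessian is
$$\nabla^2\mathcal R(\mathbf v)=X^{\mathsf T}\operatorname{diag}\big(\ell''(X\mathbf v;\mathbf b^*,\mathbf w)\big)X+\operatorname{diag}\big(\ell_0''(\mathbf v)\big).\tag{2}$$
At $\mathbf v=\mathbf v^t$, each diagonal entry is a function of the whole matrix $X$. We want the spectrum of (2) at this point and at all points near it.

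### 1.2 General First Order Methods and Their Matrices

**Definition 1.1** ([CMW20], in the form of [DGPZ26]). A *General First Order Method* (GFOM) is an iteration
$$\mathbf b^t=X\mathbf v^{t-1},\qquad \mathbf u^t=F_t(\mathbf b^*,\mathbf b^1,\dots,\mathbf b^t;\mathbf w^1,\dots,\mathbf w^t),$$
$$\mathbf h^t=X^{\mathsf T}\mathbf u^t,\qquad \mathbf v^t=G_t(\mathbf h^1,\dots,\mathbf h^t;\mathbf v^0,\tilde{\mathbf w}^1,\dots,\tilde{\mathbf w}^t),$$
where $F_t,G_t$ act on each coordinate separately and $\mathbf w^t,\tilde{\mathbf w}^t$ are noise vectors.

Fix $\alpha=d/N$. We call the elements of $I=[N]\sqcup[d]$ *sites*, and we call the rows and the columns the two *sides*. Put $n=N+d$ and
$$A=\begin{pmatrix}0&X\\X^{\mathsf T}&0\end{pmatrix},\qquad \langle x,x'\rangle=\frac1N\sum_{i\in I}x_i\cdot x'_i,\qquad |x|^2=\langle x,x\rangle .$$

Let $\mathcal K\subset\{0,1\}\times\mathbb R^{p-1}$ be compact. A *weight vector* is an element $D'\in\mathcal K^I$ whose first coordinate is the indicator of the rows. We regard it as $p$ diagonal matrices. We study $P(A,D')$, where $P$ is a symmetric non-commutative polynomial with real matrix coefficients of fixed size.

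This class contains (2), with the row block filled by a constant, say $1/\eta$. It also contains the Hessians of multi-index models, and $J^{\mathsf T}J$ for the Jacobian $J$ of finitely many steps of a $C^1$ GFOM with bounded derivatives.

### 1.3 The DMFT Operator

It is convenient to describe all algorithms at once. Give each site an independent sequence $s_i$ of fair signs. The signal, initialization and noise at site $i$ will be measurable functions of $s_i$. The *universal algorithm* is
$$q_i^t=f_t(\operatorname{side}(i),s_i,x_i^1,\dots,x_i^{t-1}),\qquad \mathbf x^t=A\mathbf q^t.\tag{3}$$
Each $f_t$ is Lipschitz, bounded by $1$, supported on one side, and depends on finitely many signs. We fix the list $(f_t)$ so that, for every $j$, every side and every value of the first $j$ signs, it contains the indicator of that side and value times each member of a dense subset of the unit ball of $C_0(\mathbb R^j)$. We call the $\mathbf q^t$ *queries*.

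**The effective process.** Let $(\Omega,\pi)$ consist of a row side of mass $1$ and a column side of mass $\alpha$. For a function $f$ on $\Omega$, let $\mathsf m[f]$ be the function whose value on each side is the integral of $f$ over the *opposite* side.

Each side carries fair signs and an independent centered Gaussian sequence $(z^t)$, and these variables generate its $\sigma$-field. Recursively, $q^t$ is given by the formula in (3), and
$$\operatorname{Cov}(z^s,z^t)=\mathsf m[q^sq^t],\qquad x^t=z^t+o^t.\tag{4}$$
Here $o^t$ is the element of $\operatorname{span}(q^s:s<t)$ with $\langle o^t,q^s\rangle=\langle q^t,z^s\rangle$ for all $s<t$, inner products being taken in $L^2(\Omega)$.

The queries span a dense subspace of $L^2(\Omega)$, so $Zq^t=z^t$ extends to a bounded operator $Z$. If $\xi\perp q^1,\dots,q^{t-1}$, then on each side $Z\xi$ is independent of the signs and of $z^1,\dots,z^{t-1}$. Hence $o^t=Z^*q^t$, and
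$$x^t=\mathbb Aq^t,\qquad \mathbb A:=Z+Z^*.$$
By Gaussian integration by parts, $Z^*$ produces the response terms of DMFT. Running Definition 1.1 in $L^2(\Omega)$ with $\mathbb A$ in place of $A$ therefore gives the DMFT equations of [DGPZ26], with their covariances read as second moments. This operator form of the equations appears in [Yan20, YL23].

**Definition 1.2.** Random vectors $\boldsymbol\xi\in\mathbb R^I$ *realize* $\xi\in L^2(\Omega)$ if $|\boldsymbol\xi-\sum_tc_t\mathbf q^t|\to|\xi-\sum_tc_tq^t|$ in probability, for every finite linear combination. Vector-valued functions are realized coordinate by coordinate.

**The bulk.** Let $D:\Omega\to\mathcal K$ be measurable, with first coordinate the indicator of the row side, and let $\pi_D$ be the image of $\pi$. For $\kappa\in\mathcal K$ we define a *tree* Hilbert space as a direct sum of levels $j\ge0$. Level $j$ is $L^2(\pi_D^{\otimes j})$, restricted to sequences $(\kappa_1,\dots,\kappa_j)$ along which the sides alternate, starting from $\kappa_0=\kappa$. Level $0$ is one-dimensional and is called the *root*.

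A function $f\in C(\mathcal K)$ acts at level $j$ as multiplication by $f(\kappa_j)$. The operator $Z_\kappa$ maps level $j$ to level $j+1$ by adding a dummy variable, so that
$$Z_\kappa^*fZ_\kappa=\mathsf m[f].\tag{5}$$
Let $\mathbb H_\kappa$ be $P$ evaluated at $Z_\kappa+Z_\kappa^*$ and the coordinate functions of $\mathcal K$. The *bulk* is the compact set
$$\sigma=\bigcup_{\kappa\in\mathcal K}\operatorname{spec}\mathbb H_\kappa .$$
It is the prediction of free probability for weights independent of $X$, with rare weights allowed anywhere in $\mathcal K$.

### 1.4 Main Result

We make the following assumptions.

- **(A1)** The entries of $\sqrt NX$ are i.i.d. copies of a fixed variable $\zeta$ with mean $0$, variance $1$, and $t^4\,\mathbb P(|\zeta|>t)\to0$ as $t\to\infty$. They are independent of the signs.
- **(A2)** The entries of $\boldsymbol\theta$, $\mathbf v^0$ and the noise vectors are fixed square-integrable functions of the signs $s_i$.
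- **(A3)** The functions $F_t,G_t$ are Lipschitz.

We first record the usual DMFT in this language. It is essentially known, and our method proves it along the way.

**Proposition 1.3.** *Assume (A1). Every $\xi\in L^2(\Omega)$ has a realization, and joint empirical laws of realizations converge in $W_2$, in probability, on each side. Square-integrable functions of the signs realize themselves. If $\boldsymbol\xi$ realizes $\xi$, then $A\boldsymbol\xi$ realizes $\mathbb A\xi$, and $F(\boldsymbol\xi)$ realizes $F(\xi)$ whenever $F$ has at most linear growth and is continuous at almost every value of $\xi$. In particular, under (A2) and (A3) a GFOM orbit realizes its effective process.*

Below, "w.h.p." means with probability tending to one, and $\xi\otimes\xi$ is the operator $\psi\mapsto\langle\xi,\psi\rangle\xi$.

**Theorem 1.4.** *Assume (A1). Let $\mathbf D$ realize $D:\Omega\to\mathcal K$, and let $\mathbb H=P(\mathbb A,D)$. Outside $\sigma$, the spectrum of $\mathbb H$ consists of isolated eigenvalues $\lambda_l$ of finite multiplicity. Let $\xi_l$ be corresponding orthonormal eigenvectors, with realizations $\boldsymbol\xi_l$.*

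*Fix $\tau>0$ and a continuous function $f$ vanishing near $\sigma$. There is $\delta>0$ such that, w.h.p., for all weight vectors $D'$ with $|D'-\mathbf D|\le\delta$, the matrix $H'=P(A,D')$ satisfies the following.*

1. *Every eigenvalue of $H'$ is within $\tau$ of $\operatorname{spec}\mathbb H\cup\sigma$, and every point of $\operatorname{spec}\mathbb H$ is within $\tau$ of an eigenvalue of $H'$.*
2. $\big\|f(H')-\sum_lf(\lambda_l)\,\boldsymbol\xi_l\otimes\boldsymbol\xi_l\big\|\le\tau.$

*If $\mathcal K$ is the support of $\pi_D$, then $\sigma\subset\operatorname{spec}\mathbb H$. In that case $\operatorname{spec}H'$ and $\operatorname{spec}\mathbb H$ are within Hausdorff distance $\tau$.*

**Remark 1.5.** Neither $\mathbb H$ nor $\sigma$ depends on the law of $\zeta$. The limiting outliers, their multiplicities and their overlaps with the signal are therefore those of the Gaussian model. Proposition 2.2 gives a finite determinant equation for the outliers. The tail condition in (A1) is necessary already for $P=A$, by [Sil89]. The proof gives no rate of convergence.

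**Remark 1.6.** The weight $D$ is any measurable function of the whole effective process. It may be discontinuous, or be evaluated at a limit of iterates. By part 2, the eigenvector of a simple outlier, with a suitable sign, is itself a realization. Proposition 1.3 and Theorem 1.4 thus apply again to any GFOM started from it.

The uniformity over $D'$ lets us exchange the limits $N\to\infty$ and $t\to\infty$.

**Corollary 1.7.** *Consider (1) under (A1) and (A2). Suppose that the effective iterates $v^t$ converge in $L^2(\Omega)$ to some $v^\infty$. Let $\mathbb H$ and $\sigma$ correspond to (2) at $v^\infty$, with $\mathcal K$ given by the closed ranges of $\ell''$ and $\ell_0''$, and suppose that $\operatorname{spec}\mathbb H\cup\sigma\subset(0,2/\eta)$.*

*Then w.h.p. gradient descent converges geometrically to a local minimizer. This minimizer realizes $v^\infty$, and $\mathcal R$ is strongly convex on a Euclidean ball of radius of order $\sqrt N$ around it. Moreover, in probability,*
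$$\sup_{t\ge0}W_2\Big(\frac1d\sum_{j=1}^d\delta_{(\theta_j,v_j^t)},\ \operatorname{Law}(\theta,v^t)\Big)\to0 .$$

Both hypotheses of the corollary concern only the solution of the DMFT equations.

### 1.5 Notation

Bold letters mark a high-dimensional vector when its limit has the same name. We write $\|\cdot\|$ for operator and Euclidean norms, and $|R|_2=N^{-1/2}\|R\|_{\rm HS}$. A diagonal matrix is identified with its diagonal. For a vector $x$, the restriction to $S\subset I$, extended by zero, is $x_S$. For a matrix $R$ or a vector $x$, the quantities $\mathsf m[R]$ and $\mathsf m[x]$ are $N^{-1}\sum_jR_{jj}$ and $N^{-1}\sum_jx_j$, summed over the opposite side.

Given a horizon $T$, the *state* $y_i$ consists of the side of $i$, the finitely many signs in use, and $x_i^1,\dots,x_i^T$. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $N$ or on the cavity parameter $\varepsilon$. Terms $o(1)$ vanish as $N\to\infty$ with $\varepsilon$ fixed. The standard facts (B1)–(B4) are stated in Appendix B.

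## 2 Proof Approach: Macroscopic Cavity Method

### 2.1 Linear Pencils

A *pencil* is an expression $L=a(D)+\beta A$, where $\beta$ is a symmetric $k\times k$ matrix and $a$ is a continuous function from $\mathcal K$ to such matrices. We write $\mathbb L$ and $\mathbb L_\kappa$ for its values on $L^2(\Omega)$ and on the trees. It has *tree gap* $\gamma>0$ if no $\mathbb L_\kappa$, $\kappa\in\mathcal K$, has spectrum in $(-\g�amma,\gamma)$.

By the linearization trick [HT05, And13], there are matrices $U,V$, affine in $(A,D)$, such that $V$ is symmetric with a polynomial inverse and $P=-U^{\mathsf T}V^{-1}U$. Indeed, a monomial is a corner of the inverse of a unipotent bidiagonal matrix, and one then takes direct sums and symmetrizes. Thus $P-\lambda$ is invertible exactly when the pencil
$$\begin{pmatrix}-\lambda&U^{\mathsf T}\\U&V\end{pmatrix}$$
is invertible. Their kernels are isomorphic, and a bound on either inverse gives a bound on the other.

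Let $\Gamma$ be a continuous function from $\mathcal K$ to invertible symmetric matrices. For $\Theta$ constant on each side, put
$$\mathcal T\Theta=\mathsf m[\Gamma\beta\Theta\beta\Gamma].$$
Call $\Gamma$ *$c$-stable* if $\|\Gamma\|,\|\Gamma^{-1}\|\le1/c$ and $\mathcal T\Theta\le(1-c)\Theta$ for some $\Theta$ with $c\le\Theta\le1/c$. The next lemma is a version of known facts about the matrix Dyson equation; compare [Leh99, AEK20].

**Lemma 2.1.**

1. *Suppose $L$ has tree gap $\gamma$. For $|\lambda|\le\gamma/2$, let $\Gamma_\lambda(\kappa)$ be the root block of $(\mathbb L_\kappa-\lambda)^{-1}$, and let $m_\lambda=\mathsf m[\Gamma_\lambda]$. Then $\Gamma_\lambda=(a-\lambda-\beta m_\lambda\beta)^{-1}$, and $\Gamma_\lambda$ is $c$-stable with $c$ independent of $\lambda$.*
2. *Suppose $\Gamma$ is $c$-stable and $a=\Gamma^{-1}+\beta\,\mathsf m[\Gamma]\,\beta$. Then $L$ has a tree gap $\gamma=\gamma(c,\|\beta\|,\alpha)$, the operator $\mathbb L$ has no essential spectrum in $(-\gamma,\gamma)$, and $\Gamma_0=\Gamma$.*

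The outliers of $\mathbb H$ can be computed from $\Gamma_0$. Let $Q\subset L^2(\Omega)$ be spanned by finitely many functions, each supported on one side, and let $\Pi$ be the projection onto $Q$. Suppose that $D$ and the elements of $Q$ are functions of the side, the signs and $ZQ$. For weights computed from $T$ steps of a GFOM, one can take $Q=\operatorname{span}(\theta,v^0,\dots,v^T,u^1,\dots,u^T)$.

**Proposition 2.2.** *In this situation, if $L$ has a tree gap, then $\ker\mathbb L\cong\ker(1+\Gamma_0F)$, where $F=\beta(Z\Pi+\Pi Z^*)+\beta m_0\beta\,\Pi$ has finite rank.*

For example, $X^{\mathsf T}DX-\lambda$ is linearized by $\beta=\operatorname{diag}(1,0)$, with $a=\left(\begin{smallmatrix}0&1\\1&D\end{smallmatrix}\right)$ on the rows and $a=\operatorname{diag}(-\lambda,1)$ on the columns. The first entry of $\Gamma_0$ is a number $g$ on the columns and $-D/(1+\alpha gD)$ on the rows, where
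$$1/g=-\lambda+\mathbb E\big[D/(1+\alpha gD)\big].$$
If $D$ depends only on the labels, take $Q=\operatorname{span}\theta$ and $z=b^*/|\theta|$. The equation $\det(1+\Gamma_0F)=0$ then reads $\lambda=\mathbb E[Dz^2/(1+\alpha gD)]$, which is the Gaussian formula of [LL20].

### 2.2 Cavity Derivation of the Absence of Outliers

This section explains the argument informally. The proofs are in Appendix A.

**Warmup: No Weights.** Suppose that $A$ is a Wigner matrix and that $A\psi=\lambda\psi$, with $|\psi|=1$ and $|\lambda|>2$. Take a random set $S$ containing a fraction $\varepsilon^2$ of the sites, and let $B$ be the thin block of $A$ that joins $S$ to its complement.

By the semicircle law, the cavity matrix has only $o(N)$ eigenvalues near $\lambda$. Outside $S$ we can therefore solve for $\psi=\varphi-RB\psi_S$. Here $R$ is a bounded truncated resolvent, and $\varphi$ lies in a subspace of dimension $o(N)$ that is independent of $B$.

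Since $B$ is thin, $B^{\mathsf T}RB$ is close in operator norm to the Stieltjes transform $m=-1/(\lambda+m)$. The eigenvalue equation on $S$ becomes
$$\psi_S\approx-m\,B^{\mathsf T}\varphi .$$
The left side has norm $\varepsilon$, because $S$ is random. A union bound over the small subspace shows that the right side has norm $|m|\varepsilon$. As $|m|<1$, this is a contradiction.

**Proof Sketch with Weights.** Removing $S$ now also changes the weights at all other sites. This adds a term of the critical order $\varepsilon$, and it is the source of the true outliers.

The other sites feel $S$ only through the fields $B\mathbf q_S^t$. We show that their reaction on $S$ is consequently a linear combination of the queries $\mathbf q^t_S$. If $\psi$ is orthogonal to all functions of the trajectory, this reaction is orthogonal to $\psi_S$. The comparison of norms then gives $\mathsf C\le\mathcal T\mathsf C$ for the second moment matrix $\mathsf C$ of $\psi$, contradicting stability.

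So no outlier eigenvector is orthogonal to all realizations. The realizations form an invariant subspace, on which $A$ acts as $\mathbb A$. Hence every outlier comes from $\mathbb H$.

### 2.3 Key Technical Theorem: No Hidden Eigenvectors

Call a pencil *Lipschitz* if its weights are a $\mathcal K$-valued function of the state at a finite horizon, and the resulting function $a(y)$ is Lipschitz. We then write $L=a(\mathbf y)+\beta A$.

**Theorem 2.3.** *Assume (A1), and let $L$ be a Lipschitz pencil with tree gap $\gamma$. There is a nondecreasing function $\varrho$, depending only on $\alpha$ and the law of $\zeta$, with $\varrho(0+)=0$ and with $\varrho(\varepsilon)\lesssim\varepsilon^{0.9}$ near $0$ if $\zeta$ is bounded, such that the following hold.*

1. *Fix $\varepsilon,C_0>0$. W.h.p.,*
$$|\psi_S|\le C\,|(a'+\beta A-\lambda)\psi|+C\varrho\big(|a'-a(\mathbf y)|+C'\varepsilon\big)\tag{6}$$
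*for all unit vectors $\psi$, all $S$ with $\#S\le\varepsilon^2n$, all $|\lambda|\le\gamma/2$, and all block-diagonal $a'$ with $\|a'_i\|\le C_0$ and $\|(a'_i-\lambda-\beta m_\lambda\beta)^{-1}\|\le C_0$. Here $C'$ depends on the pencil, while $C$ depends only on $C_0,\gamma,k,\alpha,\|\beta\|$ and $\sup\|a\|$.*
2. *Suppose $\zeta$ is bounded. There are $t_0$ and $\delta>0$ such that, w.h.p., no unit vector $\psi$ and no $|\lambda|\le\gamma/2$ satisfy both $|(L-\lambda)\psi|\le\delta$ and $\|\langle\psi,\mathbf q^t\rangle\|\le\delta$ for all $t\le t_0$.*

In part 2, $\langle\psi,\mathbf q^t\rangle\in\mathbb R^k$ collects the overlaps of the $k$ components of $\psi$. Part 1 says that eigenvectors in a gap are delocalized. It is what lets us change the weights in the norm $|\cdot|$, and so pass from Lipschitz pencils to Theorem 1.4.

## A Remaining Proofs

### A.1 Thin Submatrices

For $S\subset I$, let $B$ be the $I\times S$ matrix that agrees with $A$ on $S^c\times S$ and is zero elsewhere. Let $A'$ be an independent copy of $A$. Let $\mathfrak F_S$ be generated by $A_{S^cS^c}$, $A'$ and the signs. Then $B$ is independent of $\mathfrak F_S$. By (B1), w.h.p. $\|A\|$ and $\|A'\|$ are bounded by a constant depending only on $\alpha$. We use this throughout.

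**Lemma A.1.** *There is $\varrho$ as in Theorem 2.3, with $\varrho(\varepsilon)\ge\varepsilon$, that has the following property. Fix $\varepsilon$. For each $S$ with $\#S\le\varepsilon^2n$, take an $\mathfrak F_S$-measurable list of at most $N^2$ matrices of norm at most $1$. Then w.h.p., for all such $S$, all $R$ in its list, and all diagonal $\Delta$ with $\|\Delta\|\le1$,*
$$\|A_{SS}\|\le\varrho(\varepsilon),\qquad\|B^{\mathsf T}RB-\mathsf m[R]\|\le\varrho(\varepsilon),$$
$$\|RB\|\le C|R|_2+\varrho(\varepsilon),\qquad\|\Delta RB\|\le\varrho(|\Delta|+\varepsilon).$$

*Proof.* Let $\zeta$ first be bounded. Fix $S$, $R$, and Euclidean unit vectors $w,w'\in\mathbb R^S$, and condition on $\mathfrak F_S$.

The quantity $w^{\mathsf T}B^{\mathsf T}RBw'$ is a quadratic form in the entries of $\sqrt NB$. Its matrix has operator norm $O(1/N)$ and Hilbert–Schmidt norm $O(N^{-1/2})$, and its mean is $w^{\mathsf T}\mathsf m[R]w'+O(\varepsilon^2)$. By (B2), it deviates from the mean by $\rho\le1$ with probability at most $2e^{-c\rho^2N}$. The event $\|RBw\|>|R|_2+\rho$ obeys the same bound by (B2), and so does $|w^{\mathsf T}A_{SS}w'|>\rho$ by Hoeffding's inequality.

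The number of choices of $S$, of $R$, and of $w,w'$ in a $1/4$-net is $\exp O(\varepsilon^{1.8}N)$. Taking $\rho=C\varepsilon^{0.9}$ proves the first three bounds.

For the last bound, apply the third to $1_{S'}R$ for every $S'$ with $\#S'=s^2n$, now with $\rho=C(s+\varepsilon)^{0.9}$. This choice pays for the union over $S'$. So every vector $x=RBw$ with $|w|=1$ satisfies $|x_{S'}|^2\lesssim(\#S'/n+\varepsilon^2)^{0.9}$ for all $S'$. For any vector with this property, Jensen's inequality gives
$$|\Delta x|^2=\int_0^1\big|x_{\{j:\,\Delta_j^2>s\}}\big|^2\,ds\lesssim(|\Delta|^2+\varepsilon^2)^{0.9}.\tag{7}$$

For general $\zeta$, replace $B$ and $A_{SS}$ by their truncations from (B1), keeping the same lists. The errors become $C_M\varepsilon^{0.9}+C\sigma_M$, with $|\Delta|+\varepsilon$ in place of $\varepsilon$ in the last bound. Take $\varrho(\varepsilon)$ to be $\varepsilon$ plus twice the infimum of this over $M$. At fixed $\varepsilon$, finitely many values of $M$ suffice. ∎

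**Lemma A.2.** *Let $\zeta_j$ be i.i.d. copies of a bounded $\zeta$, and let $g_j$ be independent standard Gaussians. Let $u_j,w_j$ be deterministic vectors of fixed dimension, with $\sum_j(\|u_j\|^2+\|w_j\|^2)=O(1)$ and $\max_j\|u_j\|=O(N^{-1/2})$. Put $\Lambda=\{j:\|w_j\|>N^{-1/4}\}$. Then the laws of*
$$\Big(\sum_j\zeta_ju_j,\ \sum_j\zeta_jw_j\Big)\quad\text{and}\quad\Big(\sum_jg_ju_j,\ \sum_{j\notin\Lambda}g_jw_j+\sum_{j\in\Lambda}\zeta_jw_j\Big)\tag{8}$$
*are at $W_2$ distance $o(1)$, uniformly in the coefficients.*

*Proof.* Since $\#\Lambda=O(N^{1/2})$, we have $\sum_{j\in\Lambda}\|u_j\|^2\to0$, and these terms may be dropped from the first coordinates. The sums over $j\notin\Lambda$ satisfy Lindeberg's condition and have equal covariances. Along any subsequence on which the covariances converge, both sums converge in $W_2$ to the same Gaussian. ∎

The next lemma identifies the reaction term. It takes the place of a Taylor expansion.

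**Lemma A.3.** *Let $\zeta$ be bounded. Fix $\varepsilon$, $K$, $T$, and a set $S$ with $\#S\le\varepsilon^2n$. Take an $\mathfrak F_S$-measurable list of at most $e^{\varepsilon^2N}$ maps $\Phi:(\mathbb R^I)^T\to\mathbb R^I$ that are $K$-Lipschitz with $|\Phi(0)|\le K\varepsilon$. W.h.p., for every $\Phi$ in the list and all $u^1,\dots,u^T\in[-1,1]^S$, each supported on one side, there are numbers $c_t=O(K)$ with*
$$\Big|B^{\mathsf T}\Phi(Bu^1,\dots,Bu^T)-\sum_tc_tu^t\Big|\lesssim K\varepsilon^{1.9}.$$
*The implied constants do not depend on $K$.*

*Proof.* Condition on $\mathfrak F_S$. By mollification we may assume that $\Phi$ is smooth. Fix $\Phi$, $u$, and $w\in\mathbb R^S$ with $|w|=1$. Put $U=Bu$ and $W=Bw$, and let $\rho\le1$. Each estimate below fails with probability at most $e^{-c\rho^2N}$ for large $N$.

The pairs $(U_j/\varepsilon,W_j)$ are independent over $j$ and uniformly subgaussian. Couple them, independently over $j$, with pairs $(U'_j/\varepsilon,W'_j)$ of the second form in (8). The coupling errors $e_j$ are uniformly subgaussian with second moment $o(1)$, so $\mathbb Ee^{c\|e_j\|^2}=1+o(1)$. By Chernoff's bound, $|U-U'|\le\varepsilon\rho$ and $|W-W'|\le\rho$. Also $|U|\lesssim\varepsilon$ and $|W|\lesssim1$. Hence
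$$\langle W,\Phi(U)\rangle=\langle W',\Phi(U')\rangle+O(K\varepsilon\rho).$$

The non-Gaussian part of $W'$ is centered, subgaussian and independent of $U'$. It therefore contributes $O(K\varepsilon\rho)$.

What remains is a function of a standard Gaussian vector $\mathbf g$ of dimension $O(N)$. On the ball $|\mathbf g|\le C$, it is $O(K\varepsilon)$-Lipschitz for the norm $|\cdot|$. By Gaussian concentration, it is within $O(K\varepsilon\rho)$ of its mean. By Gaussian integration by parts, that mean is
$$\sum_tc_t\langle w,u^t\rangle+o(1),\qquad c_t=\frac1N\sum_j\mathbb E\,\frac{\partial\Phi_j}{\partial U_j^t}(U'),$$
where $j$ runs over the sites of $S^c$ on the side opposite to $u^t$. These $c_t$ are $O(K)$ and do not depend on $w$.

Now take $\rho=C\varepsilon^{0.9}$. Apply a union bound over $\Phi$, over $w$ in a $1/2$-net, and over $u$ in a grid of mesh $\varepsilon$. Rounding $u$ to the grid costs $O(K\varepsilon^2)$. ∎

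### A.2 The Cavity System: Proof of Proposition 1.3

Fix $T$ and a set $S$ with $\#S\le\varepsilon^2n$. Let $\tilde A$ agree with $A$ on $S^c\times S^c$ and with $A'$ elsewhere. Let $\tilde{\mathbf y},\tilde{\mathbf q}$ be the states and queries of (3) for $\tilde A$, with the same signs. They are $\mathfrak F_S$-measurable, and $(\tilde A,\tilde{\mathbf y})$ has the law of $(A,\mathbf y)$.

For external fields $f=(f^1,\dots,f^T)$, let $Y(f)$ be the states obtained by running (3) on $S^c$ alone, with $\mathbf x^t=A_{S^cS^c}\mathbf q^t+f^t$. The map $Y$ is $\mathfrak F_S$-measurable and $O(1)$-Lipschitz, and
$$\mathbf y_{S^c}=Y(B\mathbf q^1_S,\dots,B\mathbf q_S^T).\tag{9}$$
The same identity holds for the resampled system. Since the queries are bounded, it follows that
$$|\mathbf y_{S^c}-Y(0)|+|\tilde{\mathbf y}_{S^c}-Y(0)|\lesssim\varepsilon\qquad\text{for all such }S.\tag{10}$$

**Lemma A.4.** *Let $\zeta$ be bounded, and let $S$ be a uniformly random set of size $\lfloor\varepsilon^2n\rfloor$, independent of everything else. Put $g^t=B^{\mathsf T}\tilde{\mathbf q}^t$. Let $\mathcal E\subset(\mathbb R^k)^I$ be an $\mathfrak F_S$-measurable subspace whose dimension is $o(N)$ in probability. Then w.h.p.:*

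1. *There are $c_{ts}=O(1)$ such that $\mathbf y_S$ is within $O(\varepsilon^{1.9})$ of the states generated at each site of $S$ by*
$$x^t=g^t+\sum_{s<t}c_{ts}q^s,\qquad q^t=f_t(\mathrm{side},s_i,x^1,\dots,x^{t-1}).\tag{11}$$
2. *Uniformly over $\varphi$ in a fixed ball of $\mathcal E$, the empirical law of $(\mathrm{signs},(g_i^t)_{t\le T},(B^{\mathsf T}\varphi)_i)$ on each side of $S$ is within $o(1)$ in $W_2$ of the product of the law of the signs and the second law in (8). The coefficients there are $u_j=(\tilde q_j^t)_t/\sqrt N$ and $w_j=\varphi_j/\sqrt N$, for $j\in S^c$ on the opposite side.*

*Proof.* We have
$$\mathbf x_S^t=g^t+B^{\mathsf T}(\mathbf q^t-\tilde{\mathbf q}^t)+A_{SS}\mathbf q_S^t.\tag{12}$$
The last term is $O(\varepsilon^{1.9})$ by Lemma A.1. By (9) and (10), $(\mathbf q^t-\tilde{\mathbf q}^t)_{S^c}$ is a function of $(B\mathbf q^s_S)_{s<t}$ to which Lemma A.3 applies with $K=O(1)$. Part 1 follows by induction on $t$, because the $f_t$ are Lipschitz.

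For part 2, condition on $S$ and $\mathfrak F_S$, and fix $\varphi$. On each side, the vectors $((g^t_i)_t,(B^{\mathsf T}\varphi)_i)$ are i.i.d. and uniformly subgaussian. Apply (B3) and Lemma A.2 to the sites with each given value of the signs. For a fixed tolerance, the failure probability is $e^{-cN}$. A net of the ball of $\mathcal E$ with fixed mesh has $e^{o(N)}$ points, and $\|B\|=O(1)$. So the estimate is uniform in $\varphi$. ∎

*Proof of Proposition 1.3.* We first show that, on each side, the empirical law of $\mathbf y$ converges in $W_2$ to the law defined by (4). The states are Lipschitz in $A$ for the operator norm, so by (B1) we may assume that $\zeta$ is bounded.

Apply Lemma A.1 to the projection onto $\tilde{\mathbf q}^t$, and use (10) and (12). W.h.p. $|\mathbf x^t_S|\lesssim\varepsilon^{0.9}$ for every $S$ with $\#S\le\varepsilon^2n$. This holds for each fixed $\varepsilon$, so the squares of the fields are uniformly integrable. After truncation, the law of large numbers shows that the empirical law on a random $S$ is within $o(1)$ in $W_2$ of the empirical law on all sites.

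By Lemma A.4, w.h.p. the empirical laws are thus within $O(\varepsilon^{0.9})$ of a pair of laws generated by (11) from a Gaussian vector $(g^t)$ independent of the signs. Up to errors $O(\varepsilon^{0.9})$, these laws satisfy
$$\operatorname{Cov}(g^s,g^t)=\mathsf m[q^sq^t],\qquad\langle x^t,q^s\rangle=\langle q^t,x^s\rangle.\tag{13}$$
The first relation follows from (10), and the second from the symmetry of $A$. The coefficients and covariances range over a compact set. It therefore suffices to show that (11) and (13) determine the law.

Suppose that the law is determined before time $t$. This fixes $q^t$ and the covariances of $g^t$. The function $x^t-g^t$ lies in the span of the $q^s$ with $s<t$. By (13), its inner product with each such $q^s$ is $\langle q^t,x^s\rangle-\langle g^t,q^s\rangle$, which is already known. So the law is unique. The process (4) satisfies (11) and (13), and is therefore the limit.

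The remaining claims follow by approximation. Combinations of queries are dense in $L^2(\Omega)$. A diagonal argument then gives realizations, and their joint empirical laws converge in $W_2$. Convergence in $W_2$ gives the claim about $F$, and the law of large numbers gives the claim about functions of the signs. Finally, $A\mathbf q^t=\mathbf x^t$ realizes $\mathbb Aq^t$, and this extends to all realizations because $A$ and $\mathbb A$ are bounded. ∎

### A.3 Trees: Proofs of Lemma 2.1 and Proposition 2.2

**Lemma A.5.**

1. *For $f\in L^\infty(\Omega)$, the operator $Z^*fZ-\mathsf m[f]$ is compact.*
2. *If $\kappa\in\operatorname{supp}\pi_D$, then $\operatorname{spec}\mathbb H_\kappa\subset\operatorname{spec}\mathbb H$.*
3. *For a Lipschitz pencil and a continuous function $h$, we have $\mathsf m[h(L)]\to\mathsf m[h_{\rm root}]$ in probability, where $h_{\rm root}(\kappa)$ is the root block of $h(\mathbb L_\kappa)$.*

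*Proof.* Suppose that $f$ depends only on the side, the signs and $z^1,\dots,z^t$. By independence, the operator in part 1 vanishes on the orthogonal complement of $q^1,\dots,q^t$. Gaussian fourth moments give $\|Z^*fZ\|\lesssim|f|$, so the general case follows by approximation in $L^2$.

Let $s^{(j)}$ be the $j$-th sign. For $f\in L^2(\Omega)$ we have $fs^{(j)}\to0$ weakly and $Z^*(fs^{(j)})\to0$ in norm. The second holds because $Z^*(fs^{(j)})=0$ when $f$ is a function of the side, the Gaussian process and the other signs.

Let $W$ be a polynomial, and let $W_{\rm root}(\kappa)$ be the root block of its value on the tree. We claim that, for $f\in L^\infty(\Omega)$,
$$\lim_{j\to\infty}\big\langle fs^{(j)},W(\mathbb A,D)fs^{(j)}\big\rangle=\int f^2\,W_{\rm root}(D)\,d\pi.\tag{14}$$
Expand $\mathbb A=Z+Z^*$. By part 1, each word can be reduced, modulo compact operators, to a word in which no $Z^*$ stands to the left of a $Z$. Compact operators contribute zero to the limit, and so do reduced words containing $Z$ or $Z^*$. By (5), the same reduction computes $W_{\rm root}$. This proves (14).

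For part 2, suppose that $(\mathbb H-\lambda)^2\ge c>0$. Apply (14) to $W=W_0^{\mathsf T}((P-\lambda)^2-c)W_0$, for an arbitrary polynomial $W_0$. We get $W_{\rm root}\ge0$ almost everywhere, and hence on $\operatorname{supp}\pi_D$ by continuity. By induction on the level, the root is a cyclic vector for the polynomials. Thus $(\mathbb H_\kappa-\lambda)^2\ge c$.

For part 3, we may take $h$ to be a polynomial. Let $f$ be the indicator of a side. For large $j$, the vector of $j$-th signs is independent of $L$. So the quadratic form of $h(L)$ at $fs^{(j)}$ equals the normalized trace over that side, up to an error of variance $O(1/N)$. Now apply Proposition 1.3 and (14). ∎

*Proof of Lemma 2.1.* Deleting the root of a tree leaves the direct integral of the trees rooted on the opposite side. The old root is coupled by $\beta$ to the constant function on the new roots. Schur's formula gives $\Gamma_\lambda=(a-\lambda-\beta m_\lambda\beta)^{-1}$.

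Differentiate this identity in $\lambda$ and put $\Theta=\partial_\lambda m_\lambda$. Then
$$\Theta=\mathsf m[\Gamma_\lambda^2]+\mathcal T\Theta.$$
Here $0\le\Theta\le C$, because $\partial_\lambda\Gamma_\lambda$ is the root block of a squared resolvent. Also $\Gamma_\lambda^2\ge c$, because $\Gamma_\lambda^{-1}$ is bounded. This proves part 1.

For part 2, let $\mathsf Z$ be either $Z_\kappa$ or the class of $Z$ modulo compact operators. In both cases $\mathsf Z^*f\mathsf Z=\mathsf m[f]$. Consequently
$$a+\beta(\mathsf Z+\mathsf Z^*)=\mathcal J^*\Gamma^{-1}\mathcal J,\qquad\mathcal J=1+\Gamma\beta\mathsf Z,$$
and
$$\big((\Gamma\beta\mathsf Z)^j\big)^*(\Gamma\beta\mathsf Z)^j=\beta\,\mathcal T^{j-1}\big(\mathsf m[\Gamma^2]\big)\,\beta.\tag{15}$$
By stability, (15) decays geometrically. So $\mathcal J$ is invertible, with a bound depending only on $c$, $\|\beta\|$ and $\alpha$. This gives both gaps. On a tree, $\mathcal J^*$ fixes the root, so the root block of the inverse is $\Gamma(\kappa)$. ∎

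*Proof of Proposition 2.2.* Put $Z_\perp=Z(1-\Pi)$ and $\mathcal J=1+\Gamma_0\beta Z_\perp$. Let $f$ and $\xi$ be functions of the side, the signs and $ZQ$, with $f$ bounded. By independence,
$$Z_\perp^*\xi=0,\qquad Z_\perp^*fZ_\perp=\mathsf m[f](1-\Pi).$$
So (15) holds with $\le$ for $Z_\perp$, and $\mathcal J$ is invertible. The same relations give $\mathbb L=\mathcal J^*\Gamma_0^{-1}\mathcal J+F$ and $\mathcal J^*F=F=F\mathcal J$. Therefore $\mathbb L=\mathcal J^*(\Gamma_0^{-1}+F)\mathcal J$. ∎

### A.4 Delocalization: Proof of Theorem 2.3, Part 1

For $|\lambda|\le\gamma/2$, let $h_\lambda(x)$ equal $1/(x-\lambda)$ for $|x|\ge3\gamma/4$, interpolated linearly in between. Given $S$, define
$$\tilde L=a(\tilde{\mathbf y})+\beta\tilde A,\qquad R=h_\lambda(\tilde L),\qquad E=1-R(\tilde L-\lambda).$$
The matrices $R$ and $E$ are $\mathfrak F_S$-measurable, bounded in terms of $\gamma$, and Lipschitz in $\lambda$. The range of $E$ lies in the spectral subspace $\mathcal E$ of $\tilde L$ for $[-3\gamma/4,3\gamma/4]$.

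The matrix $A-\tilde A$ is bounded and has rank at most $2\#S$. Together with (10), this gives $|\tilde L-L|_2\lesssim\varepsilon$. By (B4) and part 3 of Lemma A.5, w.h.p.
$$\mathsf m[R]=m_\lambda+O(\varepsilon),\qquad|E|_2\lesssim\varepsilon,\qquad\text{for all }S\text{ and }\lambda.\tag{16}$$
We apply Lemma A.1 to the $k^2$ components of $R$ and $E$, with $\lambda$ in a grid of $N$ points. Its conclusions then hold for every $\lambda$.

Write $\psi_c=\psi_{S^c}$, $r=(a'+\beta A-\lambda)\psi$, and $\Delta=(a'-a(\tilde{\mathbf y}))_{S^c}$. Since $\tilde A=A$ on $S^c\times S^c$,
$$(\tilde L-\lambda)\psi_c=r_{S^c}-\beta B\psi_S-\Delta\psi_c+\beta(\tilde A\psi_c)_S.$$
Put $\varphi=E\psi_c\in\mathcal E$. Applying $R$ gives the exact identity
$$\psi_c=\varphi+R\big[r_{S^c}-\beta B\psi_S-\Delta\psi_c+\beta(\tilde A\psi_c)_S\big].\tag{17}$$
Insert (17) into the equation on $S$, which reads
$$(a'-\lambda)\psi_S+\beta A_{SS}\psi_S+\beta B^{\mathsf T}\psi_c=r_S.$$
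By Lemma A.1 and (16), the operators $A_{SS}$, $B^{\mathsf T}RB-m_\lambda$ and $B^{\mathsf T}R1_S$ have norm at most $C\varrho(C'\varepsilon)$. We obtain the *cavity equation*
$$(a'-\lambda-\beta m_\lambda\beta)\psi_S=-\beta B^{\mathsf T}\varphi+\beta B^{\mathsf T}R\Delta\psi_c+\mathrm{err},\tag{18}$$
$$|\mathrm{err}|\le C|r|+C\varrho(C'\varepsilon)\big(|\psi_S|+|(\tilde A\psi_c)_S|\big).$$
Lemma A.1, (10) and (16) also give
$$\|B^{\mathsf T}E\|\le C\varrho(C'\varepsilon),\qquad\|B^{\mathsf T}R\Delta\|\le C\varrho\big(|a'-a(\mathbf y)|+C'\varepsilon\big).\tag{19}$$
Inverting the block-diagonal matrix on the left of (18) proves (6). The horizon and the Lipschitz constants enter only through (10), and hence only through $C'$. ∎

### A.5 No Hidden Eigenvectors: Proof of Theorem 2.3, Part 2

We choose a small $\varepsilon$ first, and then $t_0\ge T$ and $\delta\le\varepsilon^{10}$. The entries of $\Gamma_\lambda(y)q^t$, for $t\le T$ and $|\lambda|\le\gamma/2$, form a compact subset of $L^2(\Omega)$. By Proposition 1.3, we can choose $t_0$ and $\delta$ so that w.h.p. the overlap condition in the theorem implies
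$$\big|\langle\psi^{(l)},(\Gamma_\lambda(\mathbf y)\beta)_{l'l''}\,\mathbf q^t\rangle\big|\le\varepsilon\tag{20}$$
for all such $t,\lambda$ and all components $l,l',l''$.

On the event that a pair $(\psi,\lambda)$ as in the theorem exists, choose one as a measurable function of $A$ and the signs. Then draw $A'$ and a uniformly random $S$ of size $\lfloor\varepsilon^2n\rfloor$, independently. We derive a contradiction outside an event of vanishing probability. Write $\Gamma=\Gamma_\lambda(\mathbf y)$, and use the notation of Section A.4 with $a'=a(\mathbf y)$.

**A priori bounds.** Apply (6) at the dyadic scales between $\varepsilon^{10}$ and $1$. This gives
$$|\psi_{S'}|^2\lesssim(\#S'/n+\varepsilon^{20})^{0.9}\qquad\text{for all }S'.\tag{21}$$
Hence $|\psi_S|\lesssim\varepsilon^{0.9}$, and $|\Delta\psi|\lesssim\varepsilon^{0.9}$ by (7). Since $\psi$ and $S$ are independent of $A'$, also $|(\tilde A\psi_c)_S|\lesssim\varepsilon$. So (17) yields
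$$|\psi-\varphi|\lesssim\varepsilon^{0.9},\tag{22}$$
and the error in (18) is $O(\varepsilon^{1.8})$. The matrix $\tilde L$ has the law of $L$, so $\dim\mathcal E=o(N)$ by part 3 of Lemma A.5.

**The reaction term.** Let $K=\varepsilon^{-1/2}$, and let a superscript $K$ denote entrywise clipping to $[-K,K]$. At most $N/K^2$ sites carry an entry of $\psi$ that exceeds $K$ in absolute value. By (21) and (22), $|\psi-\varphi^K|\lesssim\varepsilon^{0.45}$. By (19),
$$B^{\mathsf T}R\Delta\psi_c=B^{\mathsf T}R\Delta\varphi^K+O(\varepsilon^{1.35}).$$
By (9), $R\Delta\varphi^K=\Phi(B\mathbf q_S^1,\dots,B\mathbf q_S^T)$, where
$$\Phi(f)=R\,\big(a(Y(f))-a(\tilde{\mathbf y})\big)_{S^c}\,\varphi^K.$$
This map is $O(K)$-Lipschitz, and $|\Phi(0)|\lesssim K\varepsilon$ by (10).

Round $\varphi\in\mathcal E$ and $\lambda$ to nets of mesh $\varepsilon^3$. This changes $\Phi$ by $O(\varepsilon^3)$ and leaves an $\mathfrak F_S$-measurable list of $e^{o(N)}$ maps. Lemma A.3 applies to each component, with error $K\varepsilon^{1.9}=\varepsilon^{1.4}$. Equation (18) becomes
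$$(\psi-h)_S=-\Gamma\beta B^{\mathsf T}\varphi+O(\varepsilon^{1.35}),\qquad h=\Gamma\beta\sum_{t\le T}c_t\mathbf q^t,\tag{23}$$
with $c_t\in\mathbb R^k$ of size $O(K)$.

We now compare the second moments of the two sides of (23). For a vector $x$, put $\mathsf C_S(x)=\varepsilon^{-2}\,\mathsf m[(x_ix_i^{\mathsf T})_{i\in S}]$. Also put $\mathsf C=\mathsf m[(\psi_i\psi_i^{\mathsf T})_{i\in I}]$.

**The left side.** By (21), $\psi$ is within $O(\varepsilon^9)$ of its clipping at level $\varepsilon^{-10}$. The clipped vector and the functions $\Gamma\beta\mathbf q^t$ are bounded and independent of $S$. The law of large numbers gives $\mathsf C_S(\psi)=\mathsf C+O(\varepsilon)$. Together with (20), it also shows that the cross terms between $\psi$ and $h$ are $O(K\varepsilon)$. Since $\mathsf C_S(h)\ge0$,
$$\mathsf C_S(\psi-h)\ge\mathsf C-O(\varepsilon^{1/2}).\tag{24}$$

**The right side.** Apply Lemma A.4. By (10), (22) and the overlap condition, $\langle\varphi_{S^c},\tilde{\mathbf q}^t\rangle=O(\varepsilon^{0.9})$ for $t\le T$. So the two Gaussian vectors in the second law in (8) have cross-covariance $O(\varepsilon^{0.9})$. By (B4), making them independent moves that law by $O(\varepsilon^{0.45})$ in $W_2$.

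The recursion (11) is a Lipschitz map of the signs and of $(g^t)$. Hence, on each side of $S$, the empirical law of $(y_i,(B^{\mathsf T}\varphi)_i)$ is within $O(\varepsilon^{0.45})$ in $W_2$ of a product measure. By Proposition 1.3, its first factor can be taken to be the law of the effective state. By (22), its second factor is uniformly subgaussian with second moment $\mathsf C+O(\varepsilon^{0.9})$. Since $\Gamma_\lambda$ is bounded and Lipschitz in the state,
$$\mathsf C_S(\Gamma\beta B^{\mathsf T}\varphi)=\mathcal T\mathsf C+o_\varepsilon(1).\tag{25}$$
Here $o_\varepsilon(1)$ is bounded by a deterministic quantity that vanishes as $\varepsilon\to0$.

**Conclusion.** Combining (23), (24) and (25) gives $\mathsf C\le\mathcal T\mathsf C+o_\varepsilon(1)$. Take $\Theta$ from Lemma 2.1, and let $s$ be the least number with $\mathsf C\le s\Theta$. Then $s\le(1-c)s+o_\varepsilon(1)$, so $s=o_\varepsilon(1)$. But the traces of $\mathsf C$ on the two sides add up to $|\psi|^2=1$. For small $\varepsilon$ this is a contradiction. ∎

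### A.6 Proof of Main Result

By linearization and Lemma 2.1, the essential spectrum of $\mathbb H$ lies in $\sigma$. This proves the first assertion of Theorem 1.4. The last assertion follows from part 2 of Lemma A.5. It remains to prove parts 1 and 2.

**Reduction to a deterministic sequence.** The argument below uses a fixed countable list of statements that hold w.h.p. Each is an instance of (B1), Proposition 1.3 or Theorem 2.3, with rational tolerances.

Suppose that the theorem fails for some $\tau$ and $f$. Then for every integer $\nu$ there are $N\ge\nu$ and an outcome such that the first $\nu$ statements hold, while some $D'$ with $|D'-\mathbf D|\le1/\nu$ violates the conclusion. Fix this sequence and a free ultrafilter on $\nu$.

Let $\mathcal H$ be the Hilbert space of bounded sequences of vectors, modulo those whose norm tends to zero along the ultrafilter. A bounded sequence of symmetric matrices acts on $\mathcal H$. Its norm and its spectrum are the limits of the norms and the spectra.

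By Proposition 1.3, $q^t\mapsto\mathbf q^t$ extends to an isometry $\iota:L^2(\Omega)\to\mathcal H$, with $A\iota=\iota\mathbb A$ and $D'\iota=\iota D$. So the orthogonal complement $\mathcal N$ of its range is invariant, and $H'=\mathbb H\oplus H'|_{\mathcal N}$. We will show that
$$\operatorname{spec}(H'|_{\mathcal N})\subset\sigma.\tag{26}$$
This gives $\operatorname{spec}\mathbb H\subset\operatorname{spec}H'\subset\operatorname{spec}\mathbb H\cup\sigma$ and $f(H')=f(\mathbb H)\oplus0$, which contradicts the choice of the sequence.

To prove (26), it is enough to find, for each $\lambda_0\notin\sigma$, a deterministic $c>0$ such that $|(H'-\lambda_0)\psi|\ge c|\psi|$ on $\mathcal N$. Countably many of the intervals $(\lambda_0-c,\lambda_0+c)$ then cover $\mathbb R\setminus\sigma$, and only their centers enter our list. By linearization, we must bound $|L'\psi|$ from below for unit vectors $\psi\in\mathcal N$, where $L'=a(D')+\beta A$ is a pencil with a tree gap.

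**Lipschitz approximation.** Let $\Xi=\Gamma_0(D)^{-1}$, whose singular values are at least some $c_1>0$. Choose uniformly bounded, symmetric, Lipschitz functions $\Xi_j$ of the state at finite horizons, with $\Xi_j\to\Xi$ in $L^2(\Omega)$.

The $\Xi_j$ may fail to be invertible, so we double the pencil. Replace $a$ and $\beta$ by $a\oplus(-a)$ and $\beta\oplus(-\beta)$. This preserves the tree gap and the claim to be proved. Define
$$\Gamma^{(j)}=\begin{pmatrix}\Xi_j&\chi_j\\\chi_j&-\Xi_j\end{pmatrix}^{-1},\qquad\chi_j=\big(c_1-s_{\min}(\Xi_j)\big)_+,$$
where $s_{\min}$ is the least singular value. The square of the matrix being inverted has diagonal blocks $\Xi_j^2+\chi_j^2\ge c_1^2/2$ and no other blocks. So the $\Gamma^{(j)}$ are Lipschitz, are uniformly bounded together with their inverses, and converge in $L^2$ to the function $\Gamma_0$ of the doubled pencil.

The corresponding maps $\mathcal T$ converge as well. Hence $\Gamma^{(j)}$ is $c$-stable for large $j$, with $c$ independent of $j$. Put
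$$a_j=(\Gamma^{(j)})^{-1}+\beta\,\mathsf m[\Gamma^{(j)}]\,\beta.$$
Take the side and $\Gamma^{(j)}$ as weights, with the closure of their range as the compact set. By Lemma 2.1, the $a_j$ define Lipschitz pencils with a common tree gap $\gamma$, and the limit operators $\mathbb L_j$ have no essential spectrum in $(-\gamma,\gamma)$. Moreover, the $a_j$ are uniformly bounded and $a_j\to a(D)$ in $L^2$.

**Upper bound.** Apply (6) to the pencil $a_j$, with $\lambda=0$ and $a'=a(D')$. Its hypothesis holds uniformly for large $j$, since $\mathsf m[\Gamma^{(j)}]\to m_0$ and $a-\beta m_0\beta$ is invertible on $\mathcal K$. Letting $\varepsilon\to0$ and then $j\to\infty$ gives
$$\lim_{\varepsilon\to0}\ \lim_\nu\ \max_{\#S\le\varepsilon^2n}|\psi_S|\le C|L'\psi|.\tag{27}$$

Let $A^M$ be the truncation from (B1), let $\mathbf y^M$ be its states, and put $L_j^M=a_j(\mathbf y^M)+\beta A^M$. The block-diagonal matrix $a(D')-a_j(\mathbf y^M)$ is uniformly bounded. Its norm $|\cdot|$ tends to zero when $\nu$, then $M$, then $j$ tend to infinity. So the sites where it exceeds any fixed threshold have vanishing density. By (27) and (B1),
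$$\limsup_{j\to\infty}\ \limsup_{M\to\infty}|L_j^M\psi|\le C|L'\psi|.\tag{28}$$

**Lower bound.** Let $\iota_M$ be the isometry defined by the queries of $A^M$. Then $\iota_M\to\iota$ strongly, because each query is Lipschitz in the matrix.

On the range of $\iota_M$, the operator $L_j^M$ acts as $\mathbb L_j$. On the orthogonal complement of that range, it has no spectrum in $[-\gamma/2,\gamma/2]$, by part 2 of Theorem 2.3.

The spectral projection $\Pi_j$ of $\mathbb L_j$ for this interval has finite rank and does not depend on $M$. Since $\psi\in\mathcal N$, we get $\Pi_j\iota_M^*\psi\to0$ as $M\to\infty$. Therefore
$$\liminf_{M\to\infty}|L_j^M\psi|\ge\gamma/2.$$
Together with (28), this gives $|L'\psi|\ge\gamma/(2C)$, with a deterministic constant. This proves (26) and Theorem 1.4. ∎

### A.7 Proof of Corollary 1.7

Choose $c>0$ with $\operatorname{spec}\mathbb H\cup\sigma\subset[2c,2/\eta-2c]$, and let $\mathbf v^\infty$ realize $v^\infty$. By Proposition 1.3, the weights of (2) at $\mathbf v^\infty$ realize their limit.

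The functions $\ell''$ and $\ell_0''$ are bounded and continuous, $\|X\|=O(1)$, and the relevant empirical laws are tight. So, given $\delta>0$, there is $\delta'>0$ such that w.h.p. the weights move by at most $\delta$ on the ball $|\mathbf v-\mathbf v^\infty|\le2\delta'$. By Theorem 1.4, for small $\delta'$, w.h.p. the Hessian has spectrum in $[c,2/\eta-c]$ on this whole ball. On the ball, $\mathcal R$ is therefore strongly convex and the gradient step is $(1-\eta c)$-Lipschitz.

Given $\delta''\le\delta'/2$, choose $T$ such that $|v^t-v^\infty|<\delta''$ for all $t\ge T$ and $|v^{T+1}-v^T|<\eta c\delta''$. By Proposition 1.3, w.h.p.
$$|\mathbf v^T-\mathbf v^\infty|<\delta'',\qquad|\mathbf v^{T+1}-\mathbf v^T|<\eta c\delta''.$$
The gradient step then maps the ball of radius $\delta''$ around $\mathbf v^T$ into itself. The iterates converge geometrically to its fixed point, which is a local minimizer. They also stay within $2\delta''$ of $\mathbf v^\infty$ for all $t\ge T$.

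Thus w.h.p. the Wasserstein distance in the corollary is $O(\delta'')$ for all $t\ge T$. Proposition 1.3 covers the finitely many earlier times. Since $\delta''$ is arbitrary, the convergence is uniform in $t$, and the minimizer realizes $v^\infty$. ∎

## B Standard Facts

**(B1) Norms and truncation.** Let the entries of $\sqrt NX$ be i.i.d. copies of a centered variable $\zeta'$. By [Sil89], $\|X\|$ converges in probability to a constant if and only if $t^4\mathbb P(|\zeta'|>t)\to0$, and the limit is then $(1+\sqrt\alpha)(\mathbb E\zeta'^2)^{1/2}$.

Let $\zeta^M$ be $\zeta$ clipped to $[-M,M]$ and then standardized, and let $A^M$ be obtained from $A$ entry by entry in this way. Under (A1), $\|A-A^M\|\to(1+\sqrt\alpha)\sigma_M$ in probability, where $\sigma_M^2=\mathbb E(\zeta-\zeta^M)^2\to0$ as $M\to\infty$.

**(B2) Hanson–Wright inequality** [RV13]. Let $x$ have independent, centered, uniformly bounded entries of variance one. For every matrix $U$ and every $s>0$,
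$$\mathbb P\big(|x^{\mathsf T}Ux-\operatorname{tr}U|>s\big)\le2\exp\Big(-c\min\Big\{\frac{s^2}{\|U\|_{\rm HS}^2},\frac s{\|U\|}\Big\}\Big),$$
$$\mathbb P\big(\|Ux\|>\|U\|_{\rm HS}+s\big)\le2\exp\big(-cs^2/\|U\|^2\big).$$

**(B3) Empirical measures.** Fix a dimension, a bound on the subgaussian norm, and $\tau>0$. For large $j$, the empirical law of $j$ independent samples is within $\tau$ of the true law in $W_2$, except with probability $e^{-cj}$. This follows from Hoeffding's inequality on a finite partition of a large ball, and Chernoff's bound for the second moment outside it.

**(B4) Perturbation bounds.** If $h$ is Lipschitz and $L,L'$ are symmetric matrices, then $|h(L)-h(L')|_2\le\operatorname{Lip}(h)\,|L-L'|_2$. In fixed dimension, centered Gaussian laws with covariances $\Sigma$ and $\Sigma'$ are at $W_2$ distance $O(\|\Sigma-\Sigma'\|^{1/2})$.
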